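\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Penalty schemes with large inertial parameters\\ for monotone inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
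\begin{document}
\maketitle

\noindent\textbf{Abstract.} The inertial forward-backward-forward penalty algorithm of Bo\c t and Csetnek uses square summable step sizes, yet its inertial parameters are kept below $1/5$. We ask for which operators the decay of the steps makes such a restriction unnecessary, and we answer with an exact growth criterion. Consider the maximally monotone operators lying within distance $(1+\|x\|)\omega(\|x\|)$ of a convex subdifferential, where $\omega$ is nondecreasing. For each inertial parameter in $(1/3,1)$, weak ergodic convergence holds on this whole class if and only if $\int^\infty dr/(r\omega(r)^2)=+\infty$. The convergence theorem also admits inertial parameters tending to $1$, including those of Nesterov type, under a step size condition which is necessary for boundedness. In finite dimensions, under a relative interior condition, the averages of bounded iterates approach the solution set whatever the growth. In particular, the primal-dual penalty scheme for structured convex minimization converges for every inertial parameter below $1$.

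\section{Introduction and preliminaries}\label{sec1}

The multiscale dynamics of Attouch and Czarnecki \cite{AC} and their discretizations \cite{ACP} have led to a family of penalty methods for the inclusion
\begin{equation}\label{incl}
0\in Ax+Dx+N_M(x).
\end{equation}
Here $A$ is a maximally monotone operator on a real Hilbert space $\HH$, the operators $D$ and $B$ are monotone and Lipschitz continuous, and $N_M$ is the normal cone to $M=\zer B$. At iteration $n$ these methods perform one splitting step of size $\lambda_n$ for $A+D+\beta_nB$, where $\beta_n$ is a penalty parameter. Bo\c t and Csetnek \cite{BC14} used Tseng's splitting \cite{Tseng} for this purpose. They obtained weak ergodic convergence for $(\lambda_n)_{n\ge1}\in\ell^2\setminus\ell^1$, under a summability condition on the Fitzpatrick function of $B$.

In \cite{BC17} the same authors added an inertial term $\alpha_n(x_n-x_{n-1})$, under hypotheses which force $\sup_n\alpha_n<1/5$. The later forward-backward penalty schemes of Bo\c t and Nguyen \cite{BN} and of Qu, Staudigl and Peypouquet \cite{QSP} reach the bound $1/3$ known from the inertial proximal algorithm of Alvarez and Attouch \cite{AA}. The penalization has to be weakened as this bound is approached: for $\alpha_n\le\alpha$ and a $\mu$-cocoercive penalty operator, \cite[Assumption 2]{QSP} requires $\lambda_n\beta_n<\mu(1-3\alpha)/(2+2\alpha^2)$.

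Bounds of this kind originate in the analysis of methods whose steps stay away from zero. In a penalty scheme the steps are square summable. It is therefore natural to ask: \emph{for which operators does the decay of the step sizes pay for an arbitrary amount of inertia?}

Let $\omega:[0,+\infty)\to[1,+\infty)$ be nondecreasing. We say that $A$ is \emph{$\omega$-close to a subdifferential} if there is a proper, convex and lower semicontinuous function $f$ such that
\begin{equation}\label{close}
\forall (x,a)\in\gr A\quad \exists a'\in\partial f(x):\qquad \|a-a'\|\le(1+\|x\|)\,\omega(\|x\|).
\end{equation}
On this class the question is decided by the Osgood-type condition
\begin{equation}\label{osgood}
\int_1^{+\infty}\frac{dr}{r\,\omega(r)^2}=+\infty .
\end{equation}
If \eqref{osgood} holds, then the algorithm of \cite{BC17}, unchanged, converges for every $\alpha<1$ and even for suitable $\alpha_n\to1$ (Theorem \ref{main}). When $B$ is a gradient, the bound imposed on $\lambda_n\beta_n$ does not depend on the inertia. If \eqref{osgood} fails, then for every $\alpha\in(1/3,1)$ there is a strongly monotone operator of the class in $\R^2$ on which the algorithm diverges (Theorem \ref{iff}). Thus a nonpotential part of size $\|x\|\sqrt{\log\|x\|}$ is harmless, whereas one of size $\|x\|(\log\|x\|)^{1/2+\eps}$ need not be. Theorem \ref{finite} treats bounded iterates for general operators in finite dimensions, and Theorem \ref{steps} shows that our step size condition is sharp. Section \ref{sec4} applies the results to the primal-dual scheme of \cite{BC17}.

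Large inertial parameters have been handled before in two other ways. In purely potential problems the objective supplies a Lyapunov function; see \cite{Alv}, and \cite{BCN} for penalty schemes. This does not cover primal-dual methods, whose coupling is skew. For general monotone operators one changes the method, by Yosida regularization \cite{AP} or by correction terms. The recent fast diagonal method of Bo\c t, Chenchene, Csetnek and Hulett \cite{BCCH} is of the latter type and comes with rates. We do not study rates here.

Our proofs borrow several ideas. The parametrization of the inertia by a sequence $(t_n)$ and the weights $t_n$ and $t_n^2$ come from the analysis of Nesterov-type methods \cite{CD,ACa}. Balancing momentum against diminishing steps is familiar in stochastic approximation \cite{GPS}, and a cubic weight appears in the perturbation analysis of \cite{AP}. Planar rotations are the classical obstruction for inertial dynamics \cite{AM,AP}.

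We use the notation of \cite{BaC}, where the standard facts quoted below can be found. In particular, $\Gamma(\HH)$ is the set of proper, convex and lower semicontinuous functions, $\sigma_M$ is the support function of $M$, and $J_A=(\mathrm{Id}+A)^{-1}$ is the resolvent, which is nonexpansive. For a maximally monotone operator $T$ one has
\begin{equation}\label{minty}
z\in\zer T\iff \la w,z-u\ra\le0\quad\forall(u,w)\in\gr T.
\end{equation}
The Fitzpatrick function of $B:\HH\to\HH$ is
$$\varphi_B(u,\xi)=\sup_{x\in\HH}\{\la u,Bx\ra+\la x,\xi\ra-\la x,Bx\ra\}.$$
If $\Psi$ is convex with a $\mu^{-1}$-Lipschitz continuous gradient, then $\varphi_{\nabla\Psi}(u,\xi)\le\Psi(u)+\Psi^*(\xi)$ and
\begin{equation}\label{smooth}
\Psi(x)-\Psi(y)\le\la\nabla\Psi(x),x-y\ra-\frac\mu2\|\nabla\Psi(x)-\nabla\Psi(y)\|^2\quad\forall x,y\in\HH.
\end{equation}

Two lemmas on sequences will be needed. The first part of the second one is a discrete form of Bihari's inequality \cite{Bih}.

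\begin{lemma}[Opial--Passty, see \cite{Pas}]\label{opial}
Let $S\subseteq\HH$ be nonempty and suppose that $\lim_n\|x_n-u\|$ exists for each $u\in S$. Let $(z_n)$ be the averages of $(x_n)$ with respect to positive weights having infinite sum. If all weak sequential cluster points of $(z_n)$ belong to $S$, then $(z_n)$ converges weakly to a point of $S$.
\end{lemma}

\begin{lemma}\label{seq}
{\rm(i)} Let $\Omega:[1,+\infty)\to(0,+\infty)$ be nondecreasing with $\int_1^{\infty}dr/\Omega(r)=+\infty$. Suppose that $U_n\ge1$, $c_n,\gamma_n\ge0$, $\sum_n\gamma_n<+\infty$ and $U_n+c_n\le U_{n-1}+\gamma_n\Omega(U_{n-1})$. Then $(U_n)$ is bounded and $\sum_nc_n<+\infty$.

{\rm(ii)} Suppose that $t_n\ge1$, $\sum_n1/t_n=+\infty$ and $\Phi_n=\phi_n+t_n(\phi_{n+1}-\phi_n)$. Then $\limsup\phi_n\le\limsup\Phi_n$ and $\liminf\phi_n\ge\liminf\Phi_n$.
\end{lemma}
\begin{proof}
(i) The quantity $\int_1^{U_n}dr/\Omega(r)$ increases by at most $\gamma_n$ at step $n$. Hence $(U_n)$ is bounded, and summation gives the second claim. (ii) If $\Phi_n\le c$, then $[\phi_{n+1}-c]_+\le(1-1/t_n)[\phi_n-c]_+$. This proves the first inequality, and a change of sign gives the second.
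\end{proof}

\section{The forward-backward-forward penalty algorithm with large inertial parameters}\label{sec2}

The problem and the algorithm are those of \cite{BC17}.

\begin{problem}\label{pb}
Let $A:\HH\rightrightarrows\HH$ be maximally monotone. Let $D,B:\HH\to\HH$ be monotone, with Lipschitz constants $\eta^{-1}$ and $\mu^{-1}$, and suppose that $M=\zer B\ne\emptyset$. Find a point of $S:=\zer(A+D+N_M)$.
\end{problem}

\begin{algorithm}\label{alg}
Given $x_0,x_1\in\HH$ and parameters $\lambda_n,\beta_n>0$, $\alpha_n\ge0$, compute for $n\ge1$
\begin{align*}
p_n&=J_{\lambda_nA}\big(x_n-\lambda_nDx_n-\lambda_n\beta_nBx_n+\alpha_n(x_n-x_{n-1})\big),\\
x_{n+1}&=p_n+\lambda_n(Dx_n-Dp_n)+\lambda_n\beta_n(Bx_n-Bp_n).
\end{align*}
\end{algorithm}

Throughout the paper the inertial parameters have the form
\begin{equation}\label{t}
\alpha_n=\frac{t_{n-1}-1}{t_n},\qquad 1\le t_0\le t_1\le\dots,\qquad \limsup_{n\to+\infty}\,(t_n-t_{n-1})<\frac12 .
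\end{equation}
In particular $\alpha_n\in[0,1)$ and $t_n=O(n)$. We set $s_n=\lambda_n\beta_n$,
$$\tau_n=\sum_{k=1}^nt_k\lambda_k,\qquad z_n=\frac1{\tau_n}\sum_{k=1}^nt_k\lambda_kx_k,$$
and, for $\xi$ in the cone $\ran N_M$,
$$\rho_n(\xi)=s_n\left[\sup_{u\in M}\varphi_B\Big(u,\frac\xi{\beta_n}\Big)-\sigma_M\Big(\frac\xi{\beta_n}\Big)\right]\ge0.$$
Our hypotheses are the following:
$$(H)\left\{\begin{array}{rl}
(i)&A+N_M\text{ is maximally monotone and }S\ne\emptyset;\\[2pt]
(ii)&\sum_nt_n\rho_n(\xi)<+\infty\text{ for each }\xi\in\ran N_M;\\[2pt]
(iii)&\sum_nt_n\lambda_n=+\infty\text{ and }\sum_nt_n^3\lambda_n^2<+\infty;\\[2pt]
(iv)&(\lambda_n)\text{ is nonincreasing, and so is }(t_n^2\lambda_n)\text{ if }(t_n)\text{ is unbounded};\\[2pt]
(v)&\text{either (a) }B=\nabla\Psi\text{ with }\Psi\text{ convex and }\min\Psi=0,\\
&\qquad\qquad\ (s_n)\text{ is nonincreasing and }\lim_ns_n<\mu/2,\\
&\text{or (b) }\sum_nt_n^3s_n^2<+\infty.
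\end{array}\right.$$

\begin{remark}\label{examples}
(a) Every nondecreasing sequence $(\alpha_n)$ in $[0,\alpha]$, $\alpha<1$, satisfies \eqref{t} with the bounded sequence $t_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots$. For $\alpha_n\equiv\alpha$ we always take $t_n\equiv1/(1-\alpha)$. When $(t_n)$ is bounded, (i)--(iii) are exactly the hypotheses $(H_{fitz})$ of \cite{BC17}. Moreover, $(t_n)$ then converges, so for bounded iterates $z_n$ differs by a null sequence from the $\lambda_k$-weighted average used there.

(b) Suppose that $\la Bx,x-u\ra\ge c\dist(x,M)^2$ for some $c>0$ and all $x\in\HH$, $u\in M$. This holds if $B=\nabla\Psi$ with $\Psi\ge c\dist(\cdot,M)^2$ and $\min\Psi=0$. Then $\rho_n(\xi)\le\|\xi\|^2\lambda_n/(4c\beta_n)$. For a gradient $B$ and $s_n\equiv s<\mu/2$, conditions (ii) and (v) thus follow from (iii). One may take any $\alpha<1$ with any nonincreasing $(\lambda_n)\in\ell^2\setminus\ell^1$. One may also take, for $b>2$,
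$$t_n=1+\frac nb,\qquad \alpha_n=\frac{n-1}{n+b},\qquad \lambda_n=\frac1{(n+b)^2\log(n+b)}.$$
If $B$ is not a gradient, $\lambda_n=1/n$ and $\beta_n=n^{1/4}$ satisfy (ii)--(v) for every $\alpha<1$.
\end{remark}

We write
$$d_n=x_{n+1}-x_n,\qquad e_n=p_n-x_{n+1}=\lambda_n(Dp_n-Dx_n)+s_n(Bp_n-Bx_n).$$
By the definition of the resolvent there is $a_n\in Ap_n$ with
\begin{equation}\label{res}
r_n:=\alpha_nd_{n-1}-d_n=\lambda_na_n+\lambda_nDp_n+s_nBp_n.
\end{equation}
Expanding $\alpha_n^2\|d_{n-1}\|^2=\|d_n+r_n\|^2$ and using $2\la r_n,y\ra\le\|r_n\|^2+\|y\|^2$, we get
\begin{equation}\label{basic}
\la r_n,d_n+y\ra\le\frac{\alpha_n^2}2\|d_{n-1}\|^2-\frac12\|d_n\|^2+\frac12\|y\|^2\quad\forall y\in\HH.
\end{equation}
To treat both alternatives in (v) at once, we put $\chi_n=\lambda_n$ in case (a), and $\Psi=0$, $\chi_n=\lambda_n+s_n$ in case (b). In both cases $\sum_nt_n^3\chi_n^2<+\infty$ and $\la Bx,x-u\ra\ge\Psi(x)\ge0$ for all $x\in\HH$, $u\in M$. The letter $C$ denotes positive constants which do not depend on the iteration indices and may change from line to line.

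The first lemma is an estimate of Fej\'er type, close to the one in \cite{BC17}.

\begin{lemma}\label{fejer}
Assume $(H)$. For $u\in\HH$ let $\phi_n=\frac12\|x_n-u\|^2$ and
\begin{equation}\label{Phi}
\Phi_n=\phi_n+t_n(\phi_{n+1}-\phi_n)=\frac12\|x_n+t_nd_n-u\|^2-\frac12t_n(t_n-1)\|d_n\|^2 .
\end{equation}
Then, for all $n\ge1$,
\begin{equation}\label{F1}
\Phi_n-\Phi_{n-1}+t_n\la r_n,p_n-u\ra\le(t_{n-1}-1)\|d_{n-1}\|^2+\frac{t_n}2\|e_n\|^2.
\end{equation}
If $w=v+Du+\xi$ with $v\in Au$ and $\xi\in N_M(u)$, then for every $\eps\in(0,1]$
\begin{equation}\label{F2}
\la r_n,p_n-u\ra\ge\lambda_n\la a_n-v,p_n-u\ra+\lambda_n\la w,p_n-u\ra+(1-\eps)s_n\Psi(p_n)-\rho_n(\xi/\eps),
\end{equation}
and the first term on the right is nonnegative.
\end{lemma}
\begin{proof}
Since $t_{n-1}-1=\alpha_nt_n$, we have
\begin{align*}
\frac{\Phi_n-\Phi_{n-1}}{t_n}&=\phi_{n+1}-\phi_n-\alpha_n(\phi_n-\phi_{n-1})\\
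&=-\la r_n,x_n-u\ra+\frac12\|d_n\|^2+\frac{\alpha_n}2\|d_{n-1}\|^2 .
\end{align*}
Insert $x_n=p_n-(d_n+e_n)$, apply \eqref{basic} with $y=e_n$ and use $\alpha_n^2\le\alpha_n$. This gives \eqref{F1}. Next, \eqref{res} and the monotonicity of $D$ yield
$$\la r_n,p_n-u\ra\ge\lambda_n\la a_n-v+w,p_n-u\ra+(1-\eps)s_n\la Bp_n,p_n-u\ra-\eps s_n\Big\la\frac{\xi}{\eps\beta_n}-Bp_n,p_n-u\Big\ra.$$
As $\xi\in N_M(u)$, the last inner product is at most $\varphi_B(u,\xi/(\eps\beta_n))-\sigma_M(\xi/(\eps\beta_n))$, and \eqref{F2} follows. The final claim is the monotonicity of $A$.
\end{proof}

The velocities on the right of \eqref{F1} will be controlled by a second, mechanical, estimate. The difficulty is that $s_n$ need not tend to zero, so Tseng's correction $e_n$ is not a small perturbation. We include it in the energy, and we compare $\Psi(p_n)$ with $\Psi(p_{n-1})$ through the intermediate point $x_n$. The product of two consecutive corrections then cancels up to a small error.

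\begin{lemma}\label{energy}
Assume $(H)$ and set $E_n=s_n\Psi(p_n)+\frac12\|e_n\|^2+\frac12\|d_n\|^2$. There is $\kappa>0$ such that, for all large $n$,
\begin{equation}\label{comp}
\|e_n\|\le\frac12\|p_n-x_n\|\le\|d_n\|,\qquad\|p_n-p_{n-1}\|\le2\|d_n\|+\|d_{n-1}\|
\end{equation}
and
\begin{align}
E_n+\kappa\|e_n\|^2\le{}&E_{n-1}-\frac{1-\alpha_n^2}2\|d_{n-1}\|^2+\lambda_n\la a_n,p_{n-1}-p_n\ra\nonumber\\
&+C\chi_n(1+\|p_n\|+\|d_n\|)(\|d_{n-1}\|+\|d_n\|).\label{E}
\end{align}
\end{lemma}
\begin{proof}
There is $\kappa>0$ such that $s_n/\mu+\lambda_n/\eta\le1/2$ and $\mu/(2s_n)\ge1+\kappa$ for large $n$. Then $\|e_n\|\le\frac12\|p_n-x_n\|$. The rest of \eqref{comp} follows from $p_n-x_n=d_n+e_n$ and $p_n-p_{n-1}=d_n+e_n-e_{n-1}$.

Let $b_n=s_n(\nabla\Psi(p_n)-\nabla\Psi(x_n))$. We add \eqref{smooth} at $(p_n,x_n)$ to the inequality $\Psi(x_n)-\Psi(p_{n-1})\le\la\nabla\Psi(x_n),x_n-p_{n-1}\ra$ and multiply by $s_n$. Since $s_n\Psi\le s_{n-1}\Psi$, we obtain
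$$s_n\Psi(p_n)-s_{n-1}\Psi(p_{n-1})\le\la s_n\nabla\Psi(p_n),p_n-p_{n-1}\ra+\la b_n,e_{n-1}\ra-(1+\kappa)\|b_n\|^2.$$
With $G_n=\lambda_nD+s_n(B-\nabla\Psi)$, relation \eqref{res} reads $s_n\nabla\Psi(p_n)=r_n-\lambda_na_n-G_np_n$. Moreover, \eqref{basic} with $y=e_n-e_{n-1}$ gives
$$\la r_n,p_n-p_{n-1}\ra\le\frac{\alpha_n^2}2\|d_{n-1}\|^2-\frac12\|d_n\|^2+\frac12\|e_n\|^2+\frac12\|e_{n-1}\|^2-\la e_n,e_{n-1}\ra.$$
Hence \eqref{E} holds with its last term replaced by
$$(1+\kappa)(\|e_n\|^2-\|b_n\|^2)+\la b_n-e_n,e_{n-1}\ra-\la G_np_n,p_n-p_{n-1}\ra.$$
This expression has the required bound, because of \eqref{comp} and the estimates
$$\|b_n\|\le\|d_n\|,\quad\|e_n-b_n\|=\|G_np_n-G_nx_n\|\le C\chi_n\|d_n\|,\quad\|G_np_n\|\le C\chi_n(1+\|p_n\|).$$
This proves \eqref{E}.
\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{main}
Assume $(H)$, and let $A$ be $\omega$-close to a subdifferential for some $\omega$ satisfying \eqref{osgood}. Then, for all starting points in Algorithm \ref{alg}:
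\begin{enumerate}
\item[(i)] $(x_n)$ is bounded, $\|x_{n+1}-x_n\|=O(1/t_n)$, and $\sum_nt_n\big(\|x_{n+1}-x_n\|^2+\|x_n-p_n\|^2\big)<+\infty$;
\item[(ii)] $(z_n)$ converges weakly to a point of $S$;
\item[(iii)] if $A$ is strongly monotone, then $(x_n)$ and $(p_n)$ converge strongly to the only point of $S$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem applies to every maximally monotone $A=\partial f+T$ where $T$ is a set-valued operator of at most linear growth. An example of such a $T$ is the saddle operator of a nonsmooth Lipschitz continuous convex-concave function. Conditions (iv) and (v) do not appear in \cite{BC17}, where $s_n$ may be close to $\mu$ if the inertia is small. We do not claim that the constant $\mu/2$ is optimal.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
We first choose $K>1$ and $\theta>0$ such that, for large $n$,
\begin{equation}\label{K}
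K\theta<1,\qquad t_n^2-t_{n-1}^2\le\theta t_{n-1},\qquad K\kappa t_n\ge1.
\end{equation}
If $(t_n)$ is bounded, $K=1+1/\kappa$ and $\theta=1/(2K)$ will do. Otherwise \eqref{t} gives $\limsup(t_n^2-t_{n-1}^2)/t_{n-1}<1$. We then take $\theta<1$ above this limit and $K\in(1,1/\theta)$.

Subtracting a continuous affine minorant from the function $f$ in \eqref{close}, we may assume that $f\ge0$, at the price of a constant factor in \eqref{close}. All values $f(p_n)$ are finite. We set $F_n=t_n^2\lambda_nf(p_n)$. By (iv),
$$t_n^2\lambda_nf(p_{n-1})\le(1+\eps_n)F_{n-1},$$
where $\eps_n=t_n^2-t_{n-1}^2$ if $(t_n)$ is bounded and $\eps_n=0$ otherwise. In both cases $\sum_n\eps_n<+\infty$. The rest of the proof has three parts, and $n$ is always taken large.

(a) \emph{A Lyapunov inequality.} Let $Q_n=(1+\|p_n\|+\|d_n\|)\,\omega(\|p_n\|)$ and $P_n=s_n\Psi(p_n)+\frac12\|e_n\|^2$. From \eqref{close} and \eqref{comp} we get
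$$\la a_n,p_{n-1}-p_n\ra\le f(p_{n-1})-f(p_n)+CQ_n(\|d_{n-1}\|+\|d_n\|).$$
We insert this in \eqref{E} and multiply by $t_n^2$. By $t_n\alpha_n=t_{n-1}-1$ and \eqref{K},
\begin{align}
t_n^2E_n+F_n+\kappa t_n^2\|e_n\|^2\le{}&t_{n-1}^2E_{n-1}+(1+\eps_n)F_{n-1}+\theta t_{n-1}P_{n-1}\nonumber\\
&-\Big(t_{n-1}-\frac12\Big)\|d_{n-1}\|^2+Ct_n^2\chi_nQ_n(\|d_{n-1}\|+\|d_n\|).\label{a1}
\end{align}
Fix $u\in S$ and write $0=v+Du+\xi$ with $v\in Au$, $\xi\in N_M(u)$. Lemma \ref{fejer} with $\eps=1-K\theta$ gives
\begin{equation}\label{a2}
\Phi_n+K\theta t_nP_n\le\Phi_{n-1}+(t_{n-1}-1)\|d_{n-1}\|^2+t_n\|e_n\|^2+t_n\rho_n(\xi/\eps).
\end{equation}
We add $K$ times \eqref{a1} to \eqref{a2}. The term $t_n\|e_n\|^2$ is absorbed thanks to \eqref{K}. With $\delta=(K-1)/8$ we have $K(t-\frac12)-(t-1)\ge4\delta t$ for all $t\ge1$. Since $t_n\le2t_{n-1}$, Young's inequality bounds $K$ times the last term of \eqref{a1} by
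$$\delta t_{n-1}\|d_{n-1}\|^2+\delta t_n\|d_n\|^2+Ct_n^3\chi_n^2Q_n^2 .$$
Consequently the quantity
$$U_n:=1+K\big(t_n^2E_n+F_n+\theta t_nP_n\big)+\Phi_n-\delta t_n\|d_n\|^2$$
satisfies
\begin{equation}\label{U}
U_n+2\delta t_{n-1}\|d_{n-1}\|^2\le U_{n-1}+K\eps_nF_{n-1}+t_n\rho_n(\xi/\eps)+Ct_n^3\chi_n^2Q_n^2.
\end{equation}

(b) \emph{Boundedness.} By \eqref{Phi},
\begin{equation}\label{coercive}
U_n\ge1+KF_n+\frac12\|x_n+t_nd_n-u\|^2+3\delta t_n^2\|d_n\|^2,
\end{equation}
and hence $1+\|x_{n+1}\|+t_n\|d_n\|\le C\sqrt{U_n}$. The sequences $(\lambda_n)$ and $(s_n)$ are bounded, and $u=J_{\lambda_nA}(u+\lambda_nv)$. The nonexpansiveness of the resolvent therefore gives $\|p_n\|\le C(1+\|x_n\|+\|d_{n-1}\|)$. As $\|d_n\|\le\frac32\|p_n-x_n\|$, there is $C_0>0$ with
$$1+\|p_n\|+\|d_n\|\le C_0\sqrt{U_{n-1}}.$$
Let $\Omega(r)=r\,\omega(C_0\sqrt r)^2\ge r$. Then \eqref{U} and \eqref{coercive} imply
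$$U_n+2\delta t_{n-1}\|d_{n-1}\|^2\le U_{n-1}+\big(\eps_n+t_n\rho_n(\xi/\eps)+Ct_n^3\chi_n^2\big)\,\Omega(U_{n-1}).$$
The coefficients of $\Omega(U_{n-1})$ are summable, and \eqref{osgood} gives $\int_1^\infty dr/\Omega(r)=+\infty$. By Lemma \ref{seq}(i), $(U_n)$ is bounded and $\sum_nt_n\|d_n\|^2<+\infty$. Together with \eqref{coercive} and \eqref{comp}, this proves (i).

(c) \emph{Convergence.} Let now $(u,w)\in\gr(A+D+N_M)$ be arbitrary, with $w=v+Du+\xi$ as in Lemma \ref{fejer}. By (i), the corresponding sequence $(\Phi_n)$ is bounded, and the lemma with $\eps=1$ gives
\begin{equation}\label{c1}
\Phi_n-\Phi_{n-1}+t_n\lambda_n\la a_n-v,p_n-u\ra+t_n\lambda_n\la w,p_n-u\ra\le\delta_n
\end{equation}
for a summable sequence $\delta_n\ge0$. For $u\in S$ we may take $w=0$. Then $(\Phi_n)$ converges, and so does $(\|x_n-u\|)$ by Lemma \ref{seq}(ii).

For general $(u,w)$ we sum \eqref{c1} and divide by $\tau_n\to+\infty$. Since $\|p_n-x_n\|\to0$, we obtain $\limsup_n\la w,z_n-u\ra\le0$. The operator $A+D+N_M$ is maximally monotone, because $A+N_M$ is and $D$ is monotone and continuous on $\HH$. By \eqref{minty}, every weak sequential cluster point of $(z_n)$ lies in $S$. Lemma \ref{opial} yields (ii).

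If $A$ is strongly monotone, \eqref{c1} with $w=0$ gives $\sum_nt_n\lambda_n\|p_n-u\|^2<+\infty$. The convergent sequence $(\|x_n-u\|)$ must then have limit $0$, which proves (iii).
\end{proof}

In finite dimensions, the closeness to a subdifferential is essentially needed only to keep the iterates bounded. The next proof uses the classical bound on a monotone operator in terms of an interior point of its domain (see \cite{Bre}).

\begin{theorem}\label{finite}
Let $\HH$ be finite-dimensional and $\alpha_n\equiv\alpha\in[0,1)$. Assume $(H)$ and $M\cap\ri\dom A\ne\emptyset$. If $(x_n)$ is bounded, which is the case when $\dom A$ is bounded, then $\|x_{n+1}-x_n\|\to0$ and $\dist(z_n,S)\to0$. If, in addition, $A$ is strongly monotone, then $(x_n)$ converges to the only point of $S$.
\end{theorem}
\begin{proof}
If $\dom A$ is bounded, so is $(p_n)$, and $\|x_{n+1}-p_n\|\le\frac12\|x_n-p_n\|$ shows that $(x_n)$ is bounded. Assume from now on that $(x_n)$ is bounded. Then $(p_n)$, $(\lambda_na_n)$, $(E_n)$ and all the sequences $(\Phi_n)$ are bounded. Let $\pi_n=[\lambda_n\la a_n,p_{n-1}-p_n\ra]_+$. For large $k$ and $N>k$ write
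$$\Sigma_{k,N}=\sum_{n=k}^N\|d_n\|^2,\qquad\Lambda_{k,N}=\sum_{n=k+1}^N\lambda_n .$$
Summing \eqref{E} and using $E_N\ge\frac12\|d_N\|^2$ and Young's inequality, we find
\begin{equation}\label{f1}
\Sigma_{k,N}\le C\Big(E_k+\sum_{n=k+1}^N(\pi_n+\chi_n^2)\Big).
\end{equation}

(a) We show that $E_n\to0$. Given $\eps>0$, there is a finite set of indices $j$ such that each $p_{n-1}$ lies within distance $\eps$ of one of the $p_j$. For such a $j$, monotonicity gives
$$\lambda_n\la a_n,p_{n-1}-p_n\ra\le\eps\|\lambda_na_n\|+\lambda_n\la a_j,p_j-p_n\ra.$$
Hence $\pi_n\to0$, and \eqref{E} gives $E_n\le E_{n-1}+o(1)$. On the other hand, Lemma \ref{fejer} with $u\in S$, $w=0$ and $\eps=1/2$, followed by \eqref{f1}, gives
$$\sum_{n=k+1}^NE_n\le C(1+\Sigma_{k,N})\le C\Big(1+\sum_{n=k+1}^N\pi_n\Big).$$
Taking $N=k+L$ and $k\to+\infty$, we obtain $L\limsup_nE_n\le C$ for every $L\ge1$. Thus $E_n\to0$, and in particular $d_n\to0$.

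(b) We show that
\begin{equation}\label{f2}
\Sigma_{k,N}\le\eps_k(1+\Lambda_{k,N})\quad\forall N>k,\qquad\text{where }\eps_k\to0.
\end{equation}
Take $y\in M\cap\ri\dom A$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}(\dom A-y)$, and let $(y_j)$ be an orthogonal basis of $V$ with $y\pm y_j\in\dom A$. Monotonicity with respect to these points gives $|\la a_n,y_j\ra|\le\la a_n,p_n-y\ra+C$. Since $By=0$, we also have $\lambda_n\la a_n,p_n-y\ra\le\la r_n,p_n-y\ra+C\lambda_n$. Summing \eqref{F1} with $u=y$, we arrive at
$$\sum_{n=k+1}^N\lambda_n\|\Pi a_n\|\le C(1+\Lambda_{k,N}+\Sigma_{k,N}).$$
Now $\pi_n\le\lambda_n\|\Pi a_n\|\,\|p_n-p_{n-1}\|$, and $\|p_n-p_{n-1}\|\to0$ by (a). We insert this in \eqref{f1} and absorb $\Sigma_{k,N}$ on the left, which gives \eqref{f2}.

(c) Let $(u,w)\in\gr(A+D+N_M)$ and $t=1/(1-\alpha)$. By Lemma \ref{fejer} and \eqref{f2}, there are $\eps_k'\to0$ such that
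\begin{equation}\label{f3}
\Phi_N-\Phi_k+t\sum_{n=k+1}^N\lambda_n\la a_n-v+w,p_n-u\ra\le\eps_k'(1+\Lambda_{k,N})\quad\forall N>k.
\end{equation}
Divide by $\tau_N$, let $N\to+\infty$ and then $k\to+\infty$. This gives $\limsup_N\la w,z_N-u\ra\le0$. By \eqref{minty}, all cluster points of the bounded sequence $(z_n)$ lie in $S$.

Finally, let $A$ be $\gamma$-strongly monotone, $u\in S$, $w=0$ and $\eps>0$. For large $k$ we have $\eps_k'\le t\gamma\eps/2$. So \eqref{f3} shows that the set $\{n:\|p_n-u\|^2\le\eps\}$ is infinite. If $N$ is large and outside this set, and $k$ is its last element before $N$, then \eqref{f3} gives $\Phi_N\le\Phi_k+\eps_k'$. Since $\Phi_n-\frac12\|p_n-u\|^2\to0$, it follows that $\limsup_N\|p_N-u\|^2\le\eps$. Hence $p_n\to u$ and $x_n\to u$.
\end{proof}

When $S$ is not a singleton, we do not know whether the averages in Theorem \ref{finite} converge to a single point.

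\section{Sharpness of the hypotheses}\label{sec3}

In this section we identify $\R^2$ with $\mathbb C$. We begin with the growth condition.

\begin{theorem}\label{iff}
Let $\alpha\in(1/3,1)$ and let $\omega:[0,+\infty)\to[1,+\infty)$ be nondecreasing. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\omega$ satisfies \eqref{osgood};
\item[(ii)] whenever $A$ is $\omega$-close to a subdifferential and $(H)$ holds with $\alpha_n\equiv\alpha$, the averages $(z_n)$ of Algorithm \ref{alg} converge weakly to a point of $S$, for all starting points.
\end{enumerate}
If {\rm(i)} fails, then $(z_n)$ can be unbounded with $\HH=\R^2$, $B=D=0$ and a continuous, strongly monotone $A$ satisfying $\|Ax\|\le\|x\|\,\omega(\|x\|)$.
\end{theorem}
\begin{proof}
Theorem \ref{main} shows that (i) implies (ii). Suppose that the integral in \eqref{osgood} is finite. We construct an operator whose growth along a spiral exactly offsets the decay of the steps.

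Let $c(\zeta)=(1-\zeta^{-1})(\alpha\zeta^{-1}-1)$. Since $\alpha>1/3$, the number
$$\re c(e^{i\vartheta})=(1-\cos\vartheta)\big(\alpha(1+2\cos\vartheta)-1\big)$$
is positive for small $\vartheta>0$. So we can fix $\zeta$ with $R:=|\zeta|>1$ such that $c:=c(\zeta)$ has positive real part. The sequence $x_n=\zeta^n$ satisfies
\begin{equation}\label{spiral}
x_n+\alpha(x_n-x_{n-1})=x_{n+1}+c\,x_{n+1}\quad\forall n\ge1.
\end{equation}

By the integral test, $\sum_n\omega(R^n)^{-2}<+\infty$. Hence the nonincreasing sequence $\nu_n=\max\{1/n,\,|c|/\omega(R^n)\}$ belongs to $\ell^2\setminus\ell^1$. Put $\eps=\re c/(2|c|)$, $q=R^{-\eps}$ and
$$\lambda_0=\max\{1,|c|\},\qquad\lambda_n=\max\{q\lambda_{n-1},\nu_n\}\quad(n\ge1).$$
Then $q\lambda_{n-1}\le\lambda_n\le\lambda_{n-1}$ and $\lambda_n^2\le q^2\lambda_{n-1}^2+\nu_n^2$. Thus $(\lambda_n)\in\ell^2\setminus\ell^1$.

Let $\psi$ be the continuous function on $[0,+\infty)$ which equals $1/\lambda_0$ on $[0,R]$, satisfies $\psi(R^{n+1})=1/\lambda_n$, and is a multiple of a power on each interval $[R^n,R^{n+1}]$, $n\ge1$. The exponents lie in $[0,\eps]$, so $0\le r\psi'(r)\le\eps\psi(r)$ away from the nodes. Define
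$$Ax=c\,\psi(|x|)\,x .$$
On $[0,R]$ we have $|c|\psi\le1$, and on $[R^n,R^{n+1}]$ we have $|c|\psi\le|c|/\nu_n\le\omega(R^n)$. Therefore $|Ax|\le|x|\,\omega(|x|)$, and \eqref{close} holds with $f=0$. Off the circles $|x|=R^n$,
$$\la A'(x)y,y\ra\ge\big(\psi(|x|)\re c-|c|\,|x|\,\psi'(|x|)\big)|y|^2\ge\frac{\re c}{2\lambda_0}|y|^2\quad\forall y\in\mathbb C.$$
A segment meets these circles in finitely many points. Hence $A$ is strongly monotone and, being continuous, maximally monotone.

With $B=D=0$ and $\beta_n\equiv1$, we have $M=\HH$ and $S=\{0\}$, and $(H)$ holds. Since $\lambda_nAx_{n+1}=c\,x_{n+1}$, relation \eqref{spiral} says that $(\zeta^n)$ is generated by Algorithm \ref{alg}. Finally, $|\tau_nz_n-\tau_{n-1}z_{n-1}|\ge R^n/n$ and $\tau_n=O(n)$, so $(z_n)$ is unbounded.
\end{proof}

Next we turn to the cubic weight in $(H)$(iii). Under \eqref{t} the sequence $(\alpha_n)$ always has a limit.

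\begin{theorem}\label{steps}
Let \eqref{t} hold with $t_0>1$ and $\lim_n\alpha_n>1/3$. Let $(\lambda_n)$ be nonincreasing with limit $0$, and suppose that $\sum_nt_n^3\lambda_n^2=+\infty$. Then, for $A=B=0$ and $Dx=ix$, Algorithm \ref{alg} generates an unbounded sequence from suitable starting points.
\end{theorem}
\begin{proof}
The iteration reads $d_n=(1-i\lambda_n)(\alpha_nd_{n-1}-i\lambda_nx_n)$. Put $X_n=|x_n|^2$, $\Delta_n=X_n-X_{n-1}$ and $I_n=-\im(\overline{x_n}\,d_{n-1})$. Then
$$2\re(\overline{x_n}\,d_{n-1})=\Delta_n+|d_{n-1}|^2,\qquad I_{n+1}=-\im(\overline{x_n}\,d_n),\qquad\Delta_{n+1}=2\re(\overline{x_n}\,d_n)+|d_n|^2 .$$
Substituting the iteration and using $|1-i\lambda_n|\ge1$, we obtain
\begin{align}
I_{n+1}&=\alpha_nI_n+\lambda_nX_n+\tfrac12\alpha_n\lambda_n(\Delta_n+|d_{n-1}|^2),\label{s1}\\
\Delta_{n+1}&\ge\alpha_n\Delta_n+\alpha_n(1+\alpha_n)|d_{n-1}|^2-\lambda_n^2X_n.\label{s2}
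\end{align}
Fix $\theta\in(1/3,\lim_n\alpha_n)$ and $K>3/2$ with $(K-\frac32)\theta\ge K/3$. Let $c_0=\theta(1+\theta)-\frac49>0$. Choose $n_0$ such that $\alpha_n-\frac43K\lambda_n^2\ge\theta$ and $t_n-t_{n-1}\le\frac12$ for $n\ge n_0$. All $\alpha_n$ are positive, so the iteration can be solved backwards, and we can arrange that $x_{n_0-1}=0$ and $x_{n_0}=1$. We claim that
\begin{equation}\label{cone}
\Delta_n\ge0,\qquad I_n\ge0,\qquad I_n\ge\lambda_n\big(\tfrac32X_n-K\Delta_n\big)\qquad\forall n\ge n_0.
\end{equation}
This is true for $n=n_0$. If it is true up to $n$, then $X_n\ge1$ and
$$|d_{n-1}|^2\ge I_n^2/X_n\ge3\lambda_nI_n-\tfrac94\lambda_n^2X_n\ge\lambda_n^2\big(\tfrac94X_n-3K\Delta_n\big).$$
By \eqref{s2},
\begin{equation}\label{s3}
\Delta_{n+1}\ge\big(\alpha_n-\tfrac43K\lambda_n^2\big)\Delta_n+c_0|d_{n-1}|^2\ge\theta\Delta_n.
\end{equation}
By \eqref{s1}, $I_{n+1}\ge0$ and
$$I_{n+1}\ge\tfrac13I_n+\lambda_nX_n\ge\lambda_n\big(\tfrac32X_n-\tfrac K3\Delta_n\big)\ge\lambda_n\big(\tfrac32X_{n+1}-K\Delta_{n+1}\big).$$
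Since $\lambda_{n+1}\le\lambda_n$, this proves \eqref{cone}.

In particular $I_{n+1}\ge\alpha_nI_n+\lambda_n$ for $n\ge n_0$. As $\alpha_nt_{n-1}\ge t_n-2$, induction gives $I_{n+1}\ge c_1t_n\lambda_n$ with $c_1=\min\{1/2,1/t_{n_0}\}$.

Suppose that $(x_n)$ is bounded. Then $\sum_n\Delta_n<+\infty$, and $|d_{n-1}|\ge I_n/|x_n|\ge c_2t_n\lambda_n$ for some $c_2>0$ and all $n>n_0$. Multiplying \eqref{s3} by $t_n$ yields
$$t_n\Delta_{n+1}\ge t_{n-1}\Delta_n-\Delta_n+t_n\lambda_n^2\big(c_0c_2^2t_n^2-\tfrac43K\Delta_n\big).$$
Since $\Delta_n\to0$ and $\sum_nt_n^3\lambda_n^2=+\infty$, we get $t_n\Delta_{n+1}\to+\infty$. This contradicts $\sum_n\Delta_n<+\infty$, because $t_n=O(n)$.
\end{proof}

\begin{remark}
The gradient structure in $(H)$(v)(a) cannot be dropped. Take $A=D=0$, $\alpha_n\equiv\alpha\in(1/3,1)$, $s_n\equiv s$ and $Bx=bx$ with $|b|=1$, and write $y=sb$. Then $x_n=\zeta^n$ is generated by the algorithm if $\zeta(\zeta-1)=(1-y)(\alpha(\zeta-1)-y\zeta)$. The root near $1$ is
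$$\zeta=1-\frac y{1-\alpha}+\frac{1-2\alpha}{(1-\alpha)^3}\,y^2+O(|y|^3).$$
For $b=i$ this gives $|\zeta|^2=1+(3\alpha-1)(1-\alpha)^{-3}s^2+O(s^3)$. So for every small $s>0$ there is $b$ near $i$ with $\re b>0$ and $|\zeta|>1$. For this $b$ we have $M=\{0\}$, and Remark \ref{examples}(b) shows that $(H)$(i)--(iv) hold with $\lambda_n=1/n$. Yet the iterates grow geometrically, and their averages are unbounded.
\end{remark}

\section{Convex minimization problems}\label{sec4}

For the primal-dual scheme of \cite[Section 4]{BC17} the growth condition holds automatically, because the nonpotential part of the problem is a bounded linear coupling.

\begin{problem}\label{pbopt}
Let $f\in\Gamma(\HH)$, and let $h,\Psi:\HH\to\R$ be convex with Lipschitz continuous gradients. Suppose that $\nabla\Psi$ has Lipschitz constant $\mu^{-1}$, $M=\argmin\Psi\ne\emptyset$ and $\min\Psi=0$. For $i=1,\dots,m$, let $L_i$ be a bounded linear operator from $\HH$ to a real Hilbert space $\GG_i$, and let $g_i,l_i\in\Gamma(\GG_i)$ with $l_i$ strongly convex. Denoting infimal convolution by $\Box$, solve
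\begin{equation}\label{opt}
\min_{x\in M}\Big\{f(x)+\sum_{i=1}^m(g_i\Box l_i)(L_ix)+h(x)\Big\}.
\end{equation}
\end{problem}

The associated optimality system is
\begin{equation}\label{kkt}
0\in\partial f(x)+\nabla h(x)+\sum_{i=1}^mL_i^*v_i+N_M(x),\qquad L_ix\in\partial g_i^*(v_i)+\nabla l_i^*(v_i),\quad i=1,\dots,m.
\end{equation}
The $x$-component of any solution of \eqref{kkt} solves \eqref{opt}. Qualification conditions for the converse are discussed in \cite{CP,BC17}.

\begin{algorithm}\label{algopt}
Given $x_0,x_1\in\HH$ and $v_{i,0},v_{i,1}\in\GG_i$, compute for $n\ge1$ and $i=1,\dots,m$
\begin{align*}
p_n&=\prox_{\lambda_nf}\Big(x_n-\lambda_n\nabla h(x_n)-\lambda_n\textstyle\sum_jL_j^*v_{j,n}-s_n\nabla\Psi(x_n)+\alpha_n(x_n-x_{n-1})\Big),\\
q_{i,n}&=\prox_{\lambda_ng_i^*}\big(v_{i,n}+\lambda_nL_ix_n-\lambda_n\nabla l_i^*(v_{i,n})+\alpha_n(v_{i,n}-v_{i,n-1})\big),\\
x_{n+1}&=p_n+s_n(\nabla\Psi(x_n)-\nabla\Psi(p_n))+\lambda_n(\nabla h(x_n)-\nabla h(p_n))+\lambda_n\textstyle\sum_jL_j^*(v_{j,n}-q_{j,n}),\\
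v_{i,n+1}&=q_{i,n}+\lambda_nL_i(p_n-x_n)+\lambda_n(\nabla l_i^*(v_{i,n})-\nabla l_i^*(q_{i,n})).
\end{align*}
\end{algorithm}

The following theorem allows every inertial parameter below $1$, as well as the Nesterov-type parameters of Remark \ref{examples}. Its last statement also dispenses with the strong convexity of the functions $g_i^*$, which is assumed in \cite{BC17}.

\begin{theorem}\label{thmopt}
Suppose that $\partial f+N_M$ is maximally monotone and that \eqref{kkt} has a solution. Let the parameters satisfy \eqref{t} and $(H)${\rm(iii), (iv), (v)(a)}, and assume that
$$\sum_{n\ge1}t_n\lambda_n\beta_n\left[\Psi^*\Big(\frac\xi{\beta_n}\Big)-\sigma_M\Big(\frac\xi{\beta_n}\Big)\right]<+\infty\quad\forall\xi\in\ran N_M.$$
Then the averages $(z_n)$ of the primal iterates of Algorithm \ref{algopt} converge weakly to a solution of \eqref{opt}. If $f$ is strongly convex, then $(x_n)$ converges strongly to the unique solution.
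\end{theorem}
\begin{proof}
We use the product space formulation of \cite{CP,BC17}. On $\HH\times\GG_1\times\dots\times\GG_m$ let
$$\widetilde f(x,v)=f(x)+\sum_ig_i^*(v_i),\qquad\widetilde\Psi(x,v)=\Psi(x),$$
$$\widetilde D(x,v)=\Big(\nabla h(x)+\sum_iL_i^*v_i,\ \nabla l_1^*(v_1)-L_1x,\ \dots,\ \nabla l_m^*(v_m)-L_mx\Big).$$
The operator $\widetilde D$ is the sum of a Lipschitz continuous convex gradient and a bounded skew linear operator, so it is monotone and Lipschitz continuous. Algorithm \ref{algopt} is Algorithm \ref{alg} for the triple $(\partial\widetilde f,\widetilde D,\nabla\widetilde\Psi)$.

The constraint set is $\widetilde M=M\times\GG_1\times\dots\times\GG_m$. Hence $\partial\widetilde f+N_{\widetilde M}$ is a product of maximally monotone operators, and the zeros of $\partial\widetilde f+\widetilde D+N_{\widetilde M}$ are the solutions of \eqref{kkt}. The normal vectors to $\widetilde M$ have the form $(\xi,0)$ with $\xi\in\ran N_M$. For these, $\sigma_{\widetilde M}(\xi,0)=\sigma_M(\xi)$, and $\varphi_{\nabla\widetilde\Psi}(\cdot,(\xi,0))\le\Psi^*(\xi)$ on $\widetilde M$. Thus $(H)$ holds, and Theorem \ref{main} with $\omega\equiv1$ proves the first statement.

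Now let $f$ be strongly convex and let $u$ be the solution of \eqref{opt}. Inequality \eqref{c1}, applied at a solution of \eqref{kkt}, and Theorem \ref{main}(i) give
\begin{equation}\label{o1}
\sum_nt_n\lambda_n\|x_n-u\|^2<+\infty.
\end{equation}
Define $d_n,e_n,r_n,\phi_n,\Phi_n$ from the primal components alone. Inequality \eqref{F1} remains valid, since its proof is purely algebraic. We have
$$r_n\in\lambda_n\Big(\partial f(p_n)+\nabla h(p_n)+\sum_iL_i^*q_{i,n}\Big)+s_n\nabla\Psi(p_n).$$
All iterates are bounded, $\partial f(u)\ne\emptyset$ and $\nabla\Psi(u)=0$, so monotonicity gives $\la r_n,p_n-u\ra\ge-C\lambda_n$. Together with Theorem \ref{main}(i), this yields
$$\Phi_n\le\Phi_{n-1}+Ct_n\lambda_n+\delta_n,\qquad\Phi_n\le C\|x_n-u\|+o(1),$$
where $\delta_n\ge0$ is summable. Fix $\eps>0$. By \eqref{o1}, the numbers $t_n\lambda_n$ are summable over $\mathcal N=\{n:\|x_n-u\|>\eps\}$, so the complement of $\mathcal N$ is infinite. For large $N\in\mathcal N$, let $k<N$ be the last index outside $\mathcal N$. Then $\Phi_N\le\Phi_k+o(1)\le C\eps+o(1)$. For $N\notin\mathcal N$ the bound $\Phi_N\le C\eps+o(1)$ is immediate. Hence $\limsup_n\Phi_n\le0$, and Lemma \ref{seq}(ii) gives $x_n\to u$.
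\end{proof}

\end{document}
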